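# MINIMUM GENERALIZED VARIANCE PARTITIONS

Claude

*Autonomous unpublished manuscript*

Let $X$ be a predictor and let $W$ be a response in $\mathbb R^n$ with finite second moments. Divide the range of $X$ into $k$ classes and measure the impurity of a class by $n\det^{1/n}\operatorname{cov}(W\mid\text{class})$. Let $\Psi_k$ be the least average impurity, and let $\Psi_\infty$ be the impurity left when $X$ is known. We determine how fast $\Psi_k$ must approach $\Psi_\infty$. If $n\ge2$ and $W$ is a function of $X$, then $\Psi_k\le\{1-(k/\pi)^2\sin^2(\pi/k)\}^{1/n}\Psi_1$ for every distribution, and in the plane this constant is best possible for every $k$. Squared error admits no such inequality. A distribution-free rate survives noise of rank at most $n-2$, or of constant covariance, but not noise of rank $n-1$. For arbitrary noise and a bounded moment of order $p>2$, the worst value of $\Psi_k-\Psi_\infty$ has order $(\log k/k)^{1/2}$ when $n=2$ and $k^{-2/n^2}$ when $n\ge3$, with constants independent of $n$. As $n\to\infty$ it equals $k^{-2/n^2}+o(1)$, uniformly in $k$.

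*Key words and phrases.* Partitioning, impurity, generalized variance, regression trees, clustering, quantization.

## 1. Introduction

Let $X$ take values in a measurable space $\mathscr X$, and let $W$ be a random vector in $\mathbb R^n$ with $E|W|^2<\infty$. Write
$$\mu=E(W|X),\qquad \Sigma=\operatorname{cov}(W|X),\qquad M=\Sigma+\mu\mu^\dagger,$$
where $\dagger$ denotes transposition. The *normalized generalized variance* of a nonnegative definite matrix $S$ is $\phi(S)=n\det^{1/n}S$. A measurable map $C:\mathscr X\to\{1,\dots,k\}$ has impurity
$$\Psi(C)=\sum_c P(C(X)=c)\,\phi\big(\operatorname{cov}(W\mid C(X)=c)\big).$$
Put $\Psi_k=\inf_C\Psi(C)$ and $\Psi_\infty=E\phi(\Sigma)$.

An *action* is a pair $a=(A,\beta)$, where $\beta\in\mathbb R^n$ and $A$ is positive definite with $\det A=1$. With $|w|_A^2=w^\dagger Aw$, its loss is
$$L(a)=E(|W-\beta|_A^2\mid X)=\operatorname{tr}A\Sigma+|\mu-\beta|_A^2 .$$
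The inequality of arithmetic and geometric means gives $\phi(S)=\inf_A\operatorname{tr}AS$. Choosing one action for each class and interchanging the infima, we obtain
$$\Psi_k=\inf_{a_1,\dots,a_k}E\min_c L(a_c).\tag{1}$$
We call $L(a)-\phi(\Sigma)$ the *regret* of $a$. It is nonnegative, so $\Psi_\infty\le\Psi_k\le\Psi_1\le E|W|^2$.

This regression problem was posed by Burshtein, Della Pietra, Kanevsky and Nádas (1992), with a view to multidimensional versions of the trees of Breiman, Friedman, Olshen and Stone (1984). Their theorem on concave impurities shows that one need only consider classes that are convex in $(M,\mu)$. It describes the shape of a best partition and leaves its value open. We ask how much impurity a best partition is guaranteed to remove.

When $W=X$, the criterion is that of clustering with a separate metric of determinant one in each cluster [Maronna and Jacovkis (1974); Gustafson and Kessel (1979) give a fuzzy form]. We know of no earlier determination of its worst-case rate in $k$, with or without noise.

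More is known for other impurities. If $A$ is restricted to $I$ and $W=X$, then (1) is the quadratic quantization error. This is $O(k^{-2/n})$ under a moment condition of order greater than two, and second moments do not suffice [Zador (1982), Graf and Luschgy (2000)]. Boutoille and Pagès (2026) extend Zador's theorem to Bregman divergences. For a Lipschitz concave impurity on a bounded convex set of dimension $m$, the polyhedral approximation of Dudley (1974) gives excess impurity $O(k^{-2/m})$. Kartowsky and Tal (2019) obtained the same order for entropy on a simplex of dimension $m$, matching a lower bound of Tal (2017). Closest in spirit is the work of Bhatt, Nazer, Ordentlich and Polyanskiy (2021), who show that no fixed number of classes retains a fixed fraction of the mutual information for all distributions.

The generalized variance departs from these examples in two ways. For $n\ge2$ it satisfies inequalities that need only second moments. On the other hand, with general noise it converges more slowly than a count of dimensions suggests. The actions form a manifold of dimension
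$$d=n(n+3)/2-1,$$
but for $n\ge3$ the true exponent is $2/n^2$, which is less than $2/d$. Section 2 proves these results, and Section 3 applies them to trees and to normal clustering. Auxiliary propositions are proved in the appendices.

## 2. Results

An invertible affine transformation of $W$ multiplies all impurities by one factor. In bounding ratios we may therefore assume that $W$ is *standardized*: $EW=0$ and $\operatorname{cov}W=I$. Then $\Psi_1=E\operatorname{tr}M=n$. Suprema of ratios are taken over pairs $(X,W)$ with $\Psi_1>0$. The letter $K$ denotes a positive constant whose value may change from line to line.

**THEOREM 1.** *Let $n\ge2$, let $W$ be a function of $X$, and put $s=(k/\pi)\sin(\pi/k)$. Then*
$$\Psi_k\le(1-s^2)^{1/n}\,\Psi_1\le(\pi^2/3)^{1/n}k^{-2/n}\,\Psi_1.\tag{2}$$
*For $n=2$ the first constant is best possible for every $k$.*

PROOF. Standardize $W$ and let $\kappa=(1-s^2)^{1/n}$. For each angle $\omega$ the quadratic form
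$$q_\omega(w)=\kappa\left\{\frac{(w_1\cos\omega+w_2\sin\omega)^2}{1+s}+\frac{(w_2\cos\omega-w_1\sin\omega)^2}{1-s}+\sum_{i\ge3}w_i^2\right\}$$
has determinant one. Choose $\omega$ uniformly at random, and consider the $k$ lines through the origin of the $(w_1,w_2)$ plane with directions $\omega+c\pi/k$. For fixed $w$ with $(w_1,w_2)\ne0$, the angle from $(w_1,w_2)$ to the nearest line is uniform on $[-\pi/2k,\pi/2k]$. Its squared cosine has mean $(1+s)/2$ and its squared sine has mean $(1-s)/2$. Hence, for every $w$,
$$E_\omega\min_c q_{\omega+c\pi/k}(w)\le\kappa|w|^2 .$$
Averaging over $W$ and using (1) gives $\Psi_k\le\kappa n$. The second inequality follows from $\sin^2x\ge x^2-x^4/3$.

Now let $n=2$ and $X=W=(\cos\alpha,\sin\alpha)$ with $\alpha$ uniform, so that $\Psi_1=1$. If an event $\mathscr S$ has probability $x/\pi$, the eigenvalues of $E(WW^\dagger1_{\mathscr S})$ are $\frac12(x/\pi\pm|Ee^{2i\alpha}1_{\mathscr S}|)$. The modulus is largest when $2\alpha$ fills an arc, and is then $(\sin x)/\pi$. Thus for every $A$ of determinant one,
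$$E(|W|_A^21_{\mathscr S})\ge h(x)/\pi,\qquad h(x)=(x^2-\sin^2x)^{1/2}.$$
By Proposition 3, any $k$ such matrices satisfy
$$E\min_c|W|^2_{A_c}\ge(k/\pi)h(\pi/k)=(1-s^2)^{1/2}.$$
By Proposition 1, suitable scale mixtures of $W$ have $\Psi_k/\Psi_1$ arbitrarily close to this value. □

The classes in this proof are the double wedges between $k$ equally spaced hyperplanes through a subspace of codimension two. The same arrangement is extremal for covering a sphere by zones [Jiang and Polyanskii (2017)]. Every action has $\beta=0$, so the construction treats all scales alike, and the tails of $W$ do not matter.

We next determine how much noise a distribution-free bound tolerates. For $0\le r\le n-1$, let $\rho(n,r,k)$ be the supremum of $\Psi_k/\Psi_1$ over pairs with $\operatorname{rank}\Sigma\le r$ almost surely. All these pairs have $\Psi_\infty=0$.

**THEOREM 2.** *If $r\le n-2$, then for all $k$,*
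$$k^{-2/(n(r+1))}\le\rho(n,r,k)\le(700n)^{1/n}\,k^{-2/(n(r+1))}.$$
*In contrast, $\rho(n,n-1,k)=1$ for all $n$ and $k$.*

PROOF. The lower bound is Proposition 2. For the upper bound, put $m=r+2$ and let $\mathscr H$ be the span of the first $m$ coordinate vectors. For $\delta\le2$, comparison of volumes shows that a maximal $\delta$-separated subset $\mathscr N$ of the unit sphere of $\mathscr H$ has at most
$$\frac{(1+\delta/2)^m-(1-\delta/2)^m}{(\delta/2)^m}\le2m(4/\delta)^{m-1}\le(16/\delta)^{r+1}$$
points. For $2<\delta\le16$, let $\mathscr N$ be a single point of the sphere. In both cases $|\mathscr N|\le(16/\delta)^{r+1}$, and each unit vector of $\mathscr H$ is within $\delta$ of $\mathscr N$. For $u\in\mathscr N$ define
$$A_u=\kappa\Big(I+\frac{uu^\dagger}{n\delta^2}\Big),\qquad\kappa=\Big(1+\frac1{n\delta^2}\Big)^{-1/n}\le(n\delta^2)^{1/n}.\tag{3}$$
Then $\det A_u=1$.

Since $\operatorname{rank}M\le r+1$, some unit vector $v\in\mathscr H$ has $Mv=0$. If $|u-v|\le\delta$, then $u^\dagger Mu=(u-v)^\dagger M(u-v)\le\delta^2\operatorname{tr}M$. Therefore
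$$\min_{u\in\mathscr N}\operatorname{tr}A_uM\le\kappa(1+1/n)\operatorname{tr}M\le(en\delta^2)^{1/n}\operatorname{tr}M.\tag{4}$$
Standardize $W$, use the actions $(A_u,0)$ with $\delta=16k^{-1/(r+1)}$, and note that $256e<700$.

For the last assertion, let the coordinates of $W$ be independent symmetric signs, and let $X=W_1$. Then $\Sigma$ has rank $n-1$ and $M=I$. Hence $\operatorname{tr}AM\ge n=\Psi_1$ for every $A$ of determinant one, and Proposition 1 applies. □

The usual regression model has noise of full rank but constant covariance. It too admits a distribution-free bound, at the cost of a logarithm.

**THEOREM 3.** *Let $n\ge2$ and $k\ge2$. The supremum of $(\Psi_k-\Psi_\infty)/\Psi_1$ over pairs with nonrandom $\Sigma$ lies between two positive multiples of $(\log k/k)^{2/n}$. The multipliers depend only on $n$.*

PROOF. Here $K$ depends on $n$. Standardize $W$, so that $\Sigma\le I$ and $E|\mu|^2\le n$, and let $0<\varepsilon\le1/2$. On the segment from $\Sigma$ to $I$ choose $\Sigma'$ with
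$$D:=\det{}^{1/n}\Sigma'=\max(\det{}^{1/n}\Sigma,\varepsilon).$$
The matrix $A=D(\Sigma')^{-1}$ has determinant one, and it satisfies $A\ge\varepsilon I$ and $\operatorname{tr}A\Sigma\le\phi(\Sigma)+n\varepsilon$. Pair it with the centers given by Proposition 4 for $\gamma=\sqrt\varepsilon$ and $R=1,2,4,\dots$, stopping at the first $R\ge\varepsilon^{-n/2}$. If $|\mu|\le\varepsilon^{-n/2}$, one of these actions has regret at most $\varepsilon(n+1+4|\mu|^2)$.

Add the actions $(A_u,0)$ of (3), with $r=0$ and $\delta=\varepsilon^{n/2}$. By (4) applied to $\mu\mu^\dagger$, one of them has $|\mu|_{A_u}^2\le K\varepsilon|\mu|^2$. If $|\mu|>\varepsilon^{-n/2}$, then also
$$\operatorname{tr}A_u\Sigma\le\operatorname{tr}A_u\le K\varepsilon^{1-n}\le K\varepsilon|\mu|^2 .$$
Thus $K\varepsilon^{-n/2}\log(1/\varepsilon)$ actions achieve mean regret at most $K\varepsilon$. Taking $\varepsilon$ to be a large multiple of $(\log k/k)^{2/n}$ gives the upper bound. If this value exceeds $1/2$, the bound is trivial.

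For the lower bound, let $W$ be $X$ plus independent standard normal noise. Let $X=\mu$ have density proportional to $|x|^{-n-2}$ on $1\le|x|\le\varepsilon^{-1/2}$. Let $Q$ be the distribution of $\mu$ reweighted by $|\mu|^2/E|\mu|^2$. Its density is at most $K|x|^{-n}/\log(1/\varepsilon)$.

Suppose that $(A,\beta)$ has regret at most $\varepsilon|\mu|^2$ at a point $\mu$ of the support. Then $\operatorname{tr}A\le n+1$, so $A\ge(n+1)^{1-n}I$, and hence $|\mu-\beta|\le K\sqrt\varepsilon|\mu|$. For small $\varepsilon$ this confines $\mu$ to a ball of radius $K\sqrt\varepsilon|\beta|$ on which $|\mu|\ge|\beta|/2$. The set of such $\mu$ therefore has $Q$-measure at most $K\varepsilon^{n/2}/\log(1/\varepsilon)$.

If $\varepsilon$ is a small multiple of $(\log k/k)^{2/n}$, the union of $k$ such sets has $Q$-measure at most $1/2$. So $\Psi_k-\Psi_\infty\ge\frac12\varepsilon E|\mu|^2$, whereas $\Psi_1\le n+E|\mu|^2\le(n+1)E|\mu|^2$. □

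For arbitrary noise, Theorem 2 shows that a further assumption is necessary. Fix $p>2$ and define
$$\Delta(n,k)=\sup\{\Psi_k-\Psi_\infty:\ E|W|^p\le1\}.$$
Note that $\Delta(n,k)\le1$.

**THEOREM 4.** *There is a constant $K_p$, depending only on $p$, for which the following hold.*

(i) *For $n\ge3$ and $k\ge1$,*
$$\frac n{n+p}\,k^{-2/n^2}\le\Delta(n,k)\le K_p\,k^{-2/n^2}.$$

(ii) *For $k\ge2$,*
$$K_p^{-1}(\log k/k)^{1/2}\le\Delta(2,k)\le K_p(\log k/k)^{1/2}.$$

(iii) *As $n\to\infty$, $\ \sup_k|\Delta(n,k)-k^{-2/n^2}|\to0$.*

PROOF. Put $V=(\operatorname{tr}M)^{1/2}$. Then $EV^p\le1$ by Jensen's inequality, and the action $(I,0)$ has loss $V^2$.

*Upper bounds in* (i) *and* (ii). Let $0<\varepsilon\le1$ and $\varepsilon_j=2^{(p-2)j}\varepsilon$. For each $j\ge0$ with $\varepsilon_j\le1$, take the at most $N(\varepsilon_j)$ actions of Proposition 5 and multiply their centers by $2^j$. Add $(I,0)$. Since $N(\varepsilon_j)\le2^{-2(p-2)j}N(\varepsilon)$, there are at most $K_pN(\varepsilon)$ actions in all.

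Let $j$ be the least nonnegative integer with $V\le2^j$. One of the actions has regret at most
$$K\varepsilon_j4^j=K\varepsilon2^{pj}\le K\varepsilon\max(1,2V)^p;$$
when $\varepsilon_j>1$, the action $(I,0)$ serves. The mean regret is thus at most $K_p\varepsilon$. Solving $K_pN(\varepsilon)\le k$ for $\varepsilon$ gives both upper bounds. If there is no solution $\varepsilon\le1$, they follow from $\Delta\le1$.

*Lower bound in* (i). Use Proposition 2 with $r=n-1$. Then $\Psi_\infty=0$, $\Psi_k\ge nk^{-2/n^2}$, and $W$ is standard normal. With $q=\lceil p/2\rceil$,
$$E|W|^{2q}=n(n+2)\cdots(n+2q-2)\le(n+p)^q .$$
Hence $W/\sqrt{n+p}$ satisfies the moment condition.

*Lower bound in* (ii). Let $X=(b_1,b_2,t,\sigma)$ have independent coordinates. The first three are uniform on $[0,1]$, and $\sigma$ has density $1/\{\sigma\log(1/\varepsilon)\}$ on $[\varepsilon,1]$. With further independent symmetric signs $\xi_1,\xi_2$, put
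$$W_1=b_1+\xi_1,\qquad W_2=b_2+tW_1+\sigma\xi_2 .$$
Then $|W|^2\le20$ and $\phi(\Sigma)=2\sigma$. For any action, completing the square gives
$$|w-\beta|_A^2=\sigma'(w_1-b_1')^2+(w_2-t'w_1-b_2')^2/\sigma'$$
for some $b_1',b_2',t'$ and $\sigma'>0$. Its regret is
$$\sigma'(b_1-b_1')^2+\frac{(\sigma-\sigma')^2+(t-t')^2+\{b_2-b_2'+(t-t')b_1\}^2}{\sigma'}.$$
The set of $X$ on which this is at most $\varepsilon$ has volume at most $16(\varepsilon/\sigma')^{1/2}(\varepsilon\sigma')^{3/2}=16\varepsilon^2\sigma'$. On that set $(\sigma-\sigma')^2\le\varepsilon\sigma'\le\sigma\sigma'$, which forces $\sigma\ge\sigma'/3$. Its probability is therefore at most $48\varepsilon^2/\log(1/\varepsilon)$.

If $\varepsilon$ is a small multiple of $(\log k/k)^{1/2}$, the union of $k$ such sets has probability at most $1/2$. Then $\Psi_k-\Psi_\infty\ge\varepsilon/2$, and it remains to divide $W$ by $\sqrt{20}$.

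*Proof of* (iii). Fix $\varepsilon\in(0,1)$, and let $A$ and $q_n$ be as in Proposition 6. Draw $\lceil n/q_n\rceil$ independent copies of $A$. For each value of $\Sigma$, the probability that none of them satisfies $\operatorname{tr}A\Sigma\le\phi(\Sigma)+\varepsilon\operatorname{tr}\Sigma$ is at most $e^{-n}$. We can thus fix the copies so that the event $\mathscr F$ of failure, now an event concerning $X$, has $EV^21_{\mathscr F}\le e^{-n}$.

Apply Proposition 4 to each copy, with $R=n$ and $\gamma=n^{-K}$ for a sufficiently large $K=K(\varepsilon)\ge2$. This gives $e^{O(n\log n)}$ centers per copy, and whenever $V\le n$ one of them has $|\mu-\beta|_A\le1/n$. Use $(I,0)$ on $\mathscr F$ and on $\{V>n\}$. In this way $\varepsilon^{-(1+o(1))n^2/2}$ actions achieve mean regret at most
$$\varepsilon+n^{-2}+e^{-n}+n^{2-p}.$$

Now suppose that $k_n^{-2/n^2}\to t\in[0,1]$ along a sequence of dimensions. Letting $\varepsilon\downarrow t$, or using $\Delta\le1$ if $t=1$, we obtain $\limsup\Delta(n,k_n)\le t$. By (i), $\liminf\Delta(n,k_n)\ge t$. Every sequence $k_n$ has a subsequence of this kind, so the convergence is uniform. □

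By (iii), the least number of classes that guarantees a fixed excess impurity $\varepsilon\in(0,1)$ is $\varepsilon^{-(1+o(1))n^2/2}$.

The proof of Proposition 5 explains the change between $n=2$ and $n=3$. The covariances with $\det^{1/n}\Sigma$ near $D$ are served by about $D^{-n^2/2}(D/\varepsilon)^{d/2}$ actions. For $n\ge3$ we have $d<n^2$, and the nearly singular covariances dominate. For $n=2$ we have $d=n^2$, and all scales of $D$ contribute equally.

## 3. Examples

*Squared error.* If only $A=I$ is allowed, the impurity of a class is the trace of its covariance. Proposition 1 holds with the same proof, and now $H_k=\Psi_1$. Thus $\sup\Psi_k/\Psi_1=1$ for every $n$ and $k$, even without noise. This explains the exclusion of $n=1$ from Theorem 1, since the two impurities coincide there.

*Binary splits.* Suppose that $W$ is a function of $X$, as it is for a sample with distinct predictor values, and allow arbitrary splits of $\mathscr X$. By Theorem 1, the best split of any node of a tree multiplies its impurity by at most $(1-4/\pi^2)^{1/n}$. In the plane this factor is $0.7711\ldots$ and cannot be lowered. A reduction of 22 percent is therefore available in every planar data set, and is no evidence of clusters.

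We have not determined the best constant in (2) for $n\ge3$. By Theorems 1 and 2, its $n$th power lies between $k^{-2}$ and $(\pi^2/3)k^{-2}$.

*Normal clustering.* Let $X=W$ be standard normal, with density $f$, and let $n\ge2$. For squared error, the class means of optimal partitions converge to $W$. For the generalized variance this fails.

**COROLLARY.** *Let $C_k$ have at most $k$ classes, and suppose that $\Psi(C_k)/\Psi_k\to1$. Then $E(W|C_k(X))$ does not converge to $W$ in probability along any subsequence.*

PROOF. Suppose that it does. We use Zador's comparison of a class with a ball. Put $\alpha=n/(n+2)$, and let $v_n$ be the volume of the unit ball.

Fix a ball $\mathscr B$ and $\varepsilon>0$. Let $\mathscr S_c$ be the part of class $c$ that lies in $\mathscr B$ and within $\delta$ of the class mean. Choose $\delta$ so small that $f$ varies by a factor at most $1+\varepsilon$ on every such set. Among sets of given volume, the integral of $|w-\beta|_A^2$ is least on a sublevel set. So for every action,
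$$\int_{\mathscr S_c}|w-\beta|_A^2f(w)\,dw\ge\frac{\alpha v_n^{-2/n}}{1+\varepsilon}\Big(\int_{\mathscr S_c}f^\alpha\Big)^{1/\alpha}.$$
By assumption, the volume of $\mathscr B\setminus\bigcup_c\mathscr S_c$ tends to zero. Sum over $c$, use the convexity of $x^{1/\alpha}$, and then let $\varepsilon\downarrow0$ and $\mathscr B\uparrow\mathbb R^n$. Along the subsequence,
$$\liminf k^{2/n}\Psi(C_k)\ge\alpha v_n^{-2/n}\Big(\int f^\alpha\Big)^{1/\alpha}=2\pi v_n^{-2/n}\alpha^{-n/2}.$$
With $m=n/2$, this says that
$$\liminf k^2\{\Psi(C_k)/\Psi_1\}^n\ge\{\Gamma(1+m)m^{-m}(1+1/m)^{m^2}\}^2 .$$
The right side is $4$ when $n=2$. In general it is at least $\pi n/e$, because $\Gamma(1+m)\ge\sqrt{2\pi m}(m/e)^m$ and $m^2\log(1+1/m)\ge m-\frac12$. It therefore exceeds $\pi^2/3$ for all $n\ge2$, contrary to (2). □

## APPENDIX A

This appendix supplies the lower bounds used in Section 2. The first proposition spreads the variance evenly over many scales, which makes the centers $\beta$ useless. Distributions of this kind are familiar from counterexamples in quantization [Graf and Luschgy (2000)].

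**PROPOSITION 1.** *Suppose that $EW=0$, and put $H_k=\inf E\min_c\operatorname{tr}A_cM$, the infimum being over $k$ positive definite matrices of determinant one. Let $T>2k$, and let $R$ be independent of $(X,W)$ with density proportional to $t^{-3}$ on $[1,e^T]$. Define $X'=(X,R)$ and $W'=RW/(ER^2)^{1/2}$. Then $\operatorname{cov}W'=\operatorname{cov}W$, the matrix $\operatorname{cov}(W'|X')$ has the same rank as $\Sigma$, and the new pair satisfies*
$$\Psi_k'\ge(1-2k/T)H_k .$$

PROOF. Only the inequality needs proof. Consider $k$ actions for the response $RW$, and put $y_c=(\operatorname{tr}A_cM)^{1/2}$ and $z_c=|\beta_c|_{A_c}$. By Minkowski's inequality, the loss of the $c$th action given $(X,R)$ is at least $(Ry_c-z_c)^2$.

Let $\psi(t)=\max(2t-t^2,0)$, so that $(1-t)^2\ge1-\psi(t)$. If $M\ne0$, then all $y_c$ are positive and
$$\min_c(Ry_c-z_c)^2\ge R^2\Big\{1-\sum_c\psi\Big(\frac{z_c}{Ry_c}\Big)\Big\}\min_cy_c^2 .$$
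Under the weight $R^2/ER^2$, the variable $\log R$ is uniform on $[0,T]$. For fixed $X$, each term of the sum then has mean at most $T^{-1}\int_0^\infty\psi(t)\,dt/t=2/T$. So the mean of the least loss given $X$ is at least $(1-2k/T)(ER^2)\min_cy_c^2$. This also holds when $M=0$. Now average over $X$. □

**PROPOSITION 2.** *Let $X=(Z_0,\dots,Z_r)$ consist of independent standard normal vectors in $\mathbb R^n$. Let $W=Z_J$, where $J$ is uniform on $\{0,\dots,r\}$ and independent of $X$. Then $W$ is standard normal, $\operatorname{rank}\Sigma\le r$, and $\Psi_k\ge nk^{-2/(n(r+1))}$.*

PROOF. The first two claims are immediate. Put $m=n(r+1)$. For any action, $(r+1)L(a)=\sum_i|Z_i-\beta|_A^2$. The set on which this is at most $t$ is an ellipsoid in $\mathbb R^m$ with the volume of a ball of radius $\sqrt t$. A union of $k$ such sets has at most the volume of a ball of radius $k^{1/m}\sqrt t$.

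Centered balls have the largest normal measure among sets of given volume. Hence $(r+1)\min_cL(a_c)$ is stochastically at least $k^{-2/m}|X|^2$, whose mean is $mk^{-2/m}$. □

**PROPOSITION 3.** *Let $h(x)=(x^2-\sin^2x)^{1/2}$. If $x_1,\dots,x_k\ge0$ have sum $\pi$, then $\sum_ch(x_c)\ge kh(\pi/k)$.*

PROOF. The case $k=1$ is trivial. Put $u=h^2$. The sign of $h''$ is that of $2uu''-(u')^2$, which vanishes at zero and has derivative $8u\sin2x$. So for some $x_*\ge\pi/2$, the function $h$ is convex on $[0,x_*]$ and concave on $[x_*,\pi]$.

Let $k\ge3$. The tangent at $\pi/k$ lies below $h$ on $[0,x_*]$. Its value at $\pi$ is at most that of the tangent at $\pi/3$, which is
$$h(\pi/3)+(2\pi/3)h'(\pi/3)<0.6+2.1\times1.05<\pi=h(\pi).$$
By concavity the tangent lies below $h$ on $[x_*,\pi]$ as well. Summing the tangent inequalities proves the claim.

Let $k=2$ and write $x_{1,2}=\pi/2\pm t$ with $0\le t\le\pi/2$. Put $v=\pi^2/4-t^2+\cos^2t$. Then
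$$\{h(x_1)+h(x_2)\}^2=\pi^2-2v+2(v^2-\pi^2\cos^2t)^{1/2},$$
and we need this to be at least $\pi^2-4$. If $t\ge1$, this holds because $v<2$. If $t\le1$, then $\sin t\ge t\sin1$, and it holds because
$$v^2-\pi^2\cos^2t-(v-2)^2=(\pi^2-4)\sin^2t-4t^2\ge0.\qquad\square$$

## APPENDIX B

Here we construct finite sets of actions. Both propositions use the standard comparison of a maximal packing with a covering.

**PROPOSITION 4.** *Let $\det A=1$ and $A\ge\gamma^2I$, where $\gamma>0$. For each $R>0$ there is a set of at most $(3/\gamma)^n$ centers such that every $\mu$ with $|\mu|\le R$ satisfies $|\mu-\beta|_A\le\gamma R$ for one of the centers $\beta$.*

PROOF. Take a maximal subset of the ball $\{|\mu|\le R\}$ that is $\gamma R$-separated in the norm $|\cdot|_A$. The open $A$-balls of radius $\gamma R/2$ about its points are disjoint. They have the volume of Euclidean balls of that radius, and they lie in $\{|\mu|\le3R/2\}$. □

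The next proof packs a group of affine maps. Its volume estimate is akin to the growth $T^{n^2-n}$ of norm balls in $SL_n(\mathbb R)$ [Duke, Rudnick and Sarnak (1993)], but we need constants that are controlled in $n$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

**PROPOSITION 5.** *There is an absolute constant $K$ with the following property. For $0<\varepsilon\le1$, put*
$$N(\varepsilon)=K^{n^2}\varepsilon^{-n^2/2}\quad(n\ge3),\qquad N(\varepsilon)=K\varepsilon^{-2}\log(2/\varepsilon)\quad(n=2).$$
*There is a set of at most $N(\varepsilon)$ actions such that, whenever $\operatorname{tr}\Sigma+|\mu|^2\le1$, one of them has regret at most $K\varepsilon$.*

PROOF. All constants in this proof are absolute. After rescaling, we must achieve regret $Kn\varepsilon$ when $\operatorname{tr}\Sigma+|\mu|^2\le n$. Write $D=\det^{1/n}\Sigma$. If $D<\varepsilon$, replace $\Sigma$ by $\Sigma+tI$, with $t\le\varepsilon$ chosen so that $D=\varepsilon$. This increases every loss, and it increases $\phi$ by at most $n\varepsilon$. It therefore suffices to treat the sets
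$$\Omega_j=\{(\mu,\Sigma):\ \operatorname{tr}\Sigma+|\mu|^2\le2n,\ \ 2^j\varepsilon\le D<2^{j+1}\varepsilon\},\qquad0\le j\le\log_2(2/\varepsilon).$$

Write $\Sigma=FF^\dagger$, where $F$ is lower triangular with positive diagonal, and identify $(\mu,\Sigma)$ with the map $g=(\mu,F):z\mapsto\mu+Fz$. These maps form a group under composition. Left multiplication by $(\mu,F)$ has Jacobian $\prod_iF_{ii}^{i+1}$, so the measure
$$d\lambda=\prod_iF_{ii}^{-i-1}\,d\mu\,dF$$
is left invariant. Fix $j$, put $\eta=2^{-j/2}/4$, and define a subset of the group by
$$\mathscr V=\{(y,T):\ |y|\le\eta,\ \ 1\le T_{11}\le2,\ \ \|T-T_{11}I\|\le\eta\}.$$
The singular values of such a $T$ lie in $[3/4,9/4]$, and their ratios are at most $(1+\eta)/(1-\eta)$. Let $\nu=n(n-1)/2$, so that $d=\nu+2n-1$.

*The measure of $\mathscr V$.* An $n\times n$ matrix with independent centered entries bounded by one has norm at most $K\sqrt n$ with probability at least $1/2$ [Vershynin (2018), Theorem 4.4.5]. Apply this with entries uniform on $[-1,1]$ below the diagonal and zero elsewhere. It follows that the strictly lower triangular matrices of norm at most $\eta/2$ have volume at least $\frac12\{\eta/(K\sqrt n)\}^\nu$.

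The diagonals with $1\le T_{11}\le2$ and $|T_{ii}-T_{11}|\le\eta/2$ have volume $\eta^{n-1}$. The vectors $y$ fill a volume at least $(\eta/\sqrt n)^n$. The density of $\lambda$ on $\mathscr V$ is at least $K^{-n^2}$. Thus
$$\lambda(\mathscr V)\ge K^{-n^2}n^{-\nu/2}\eta^d.\tag{5}$$

*The measure of $\Omega_j\mathscr V$.* This product is contained in the set $\Omega'$ defined by
$$|\mu|\le4\sqrt n,\qquad\|F\|_2\le4\sqrt n,\qquad\det F\ge\theta:=(3/4)^n(2^j\varepsilon)^{n/2}.$$
Integrating the density of $\lambda$ over $F_{nn}\ge\theta/\prod_{i<n}F_{ii}$ leaves at most
$$\theta^{-n}\prod_{i<n}F_{ii}^{\,n-i-1}\le\theta^{-n}\exp\Big(n\sum_{i<n}F_{ii}^2\Big)\le\theta^{-n}e^{16n^2}.$$
A ball of radius $4\sqrt n$ in $\mathbb R^m$ has volume at most $(Kn/m)^{m/2}$. We use this with $m=n$ for $\mu$, with $m=n-1$ for the remaining diagonal entries, and with $m=\nu\ge n^2/4$ for the entries below the diagonal. The result is
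$$\lambda(\Omega')\le K^{n^2}n^{-\nu/2}(2^j\varepsilon)^{-n^2/2}.\tag{6}$$

Choose a maximal family of points $g_l=(\mu_l,F_l)\in\Omega_j$ for which the sets $g_l\mathscr V$ are disjoint. By (5) and (6), it has at most
$$K^{n^2}\varepsilon^{-n^2/2}\,2^{-j(n^2-d)/2}$$
members. Since $n^2-d=(n-1)(n-2)/2$, the sum over $j$ is at most $N(\varepsilon)$ for a suitable $K$. To $g_l$ we attach the action with $\beta=\mu_l$ and $A=(\det F_l)^{2/n}(F_lF_l^\dagger)^{-1}$.

*The regret.* Let $g=(\mu,F)\in\Omega_j$. By maximality, $gv=g_lv'$ for some $l$ and some $v,v'\in\mathscr V$. Write $v'v^{-1}=(w,U)$, so that $F=F_lU$ and $\mu=\mu_l+F_lw$. The singular values of $U$ lie in $[1/3,3]$ and have ratios at most $e^{5\eta}$, and $|w|\le4\eta$. The loss of the $l$th action at $g$ is
$$D(\det U)^{-2/n}(\|U\|_2^2+|w|^2).$$
Write the squared singular values of $U$ as $(\det U)^{2/n}e^{t_i}$. Then $\sum t_i=0$ and $|t_i|\le10\eta$, so $\sum e^{t_i}\le n(1+K\eta^2)$. The loss is therefore at most $nD(1+K\eta^2)\le\phi(\Sigma)+Kn\varepsilon$. □

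## APPENDIX C

To remove the factor $K^{n^2}$ when $\varepsilon$ is fixed, we use random coding. The random matrix is built by stretching one direction at a time.

**PROPOSITION 6.** *Fix $\varepsilon\in(0,1)$. For all large $n$ there is a random positive definite matrix $A$, with $\det A=1$ and $A\ge n^{-K}I$, such that every nonnegative definite $S$ satisfies*
$$P\{\operatorname{tr}AS\le\phi(S)+\varepsilon\operatorname{tr}S\}\ge q_n=\varepsilon^{(1+o(1))n^2/2}.$$
*The constant $K$ and the sequence $q_n$ depend only on $\varepsilon$.*

PROOF. Write $\tau(S)=n^{-1}\operatorname{tr}S$, $D(S)=\det^{1/n}S$ and $x(S)=\tau(S)-D(S)$. Put
$$g(\ell)=\ell-1-\log\ell,\qquad J=\lceil n\log n\rceil,\qquad\ell_0=e^{-J/n},\qquad b=\frac{n^2}2\,\frac{\log n}{\log n-2},$$
and let $\Lambda=\{e^{-j/n}:1\le j\le J\}$. A *step* is a random matrix
$$B=\ell^{1/(2n)}\{I+(\ell^{-1/2}-1)uu^\dagger\},$$
where $\ell$ is uniform on $\Lambda$ and $u$ is an independent uniform unit vector. Its determinant is one. If $u^\dagger Su\le\ell\tau(S)$, then
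$$\tau(BSB)\le\ell^{1/n}\Big(1+\frac{1-\ell}n\Big)\tau(S)\le e^{-g(\ell)/n}\tau(S).\tag{7}$$

*One step.* Let $\tau(S)=1$ and $\delta=D(S)\le1-\varepsilon$. We claim that, for $n$ large in terms of $\varepsilon$, some $\ell\in\Lambda$ with $\ell\le1-\varepsilon/2$ satisfies
$$P(u^\dagger Su\le\ell)\ge n^{-2}\exp\Big\{-\frac{b\,g(\ell)}{n(1-\delta)}\Big\}.\tag{8}$$

Suppose first that $S$ has a unit eigenvector $v$ with eigenvalue at most $\ell_0$. Write $u=\pm\sqrt{1-\zeta}\,v+\sqrt\zeta\,w$, where $w$ is uniform on the unit sphere of $v^\perp$ and independent of $\zeta$. Then $u^\dagger Su\le\ell_0+\zeta w^\dagger Sw$. The variable $\zeta$ has the beta distribution with parameters $(n-1)/2$ and $1/2$, whose density is at least $\frac12\zeta^{(n-3)/2}$. So $P(\zeta\le\ell_0)\ge\ell_0^{n/2}/n$. Also $Ew^\dagger Sw\le n/(n-1)$, and Markov's inequality gives $P(w^\dagger Sw\le e-1)\ge1/3$. Taking $\ell=e\ell_0$, we obtain
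$$P(u^\dagger Su\le\ell)\ge\ell_0^{n/2}/(3n).$$
Since $g(\ell)\ge\log(1/\ell_0)-2\ge(1-2/\log n)\log(1/\ell_0)$, this proves (8).

Suppose next that all eigenvalues exceed $\ell_0$. Computing the volume of $\{w:w^\dagger Sw\le1\}$ in polar coordinates gives the classical identity
$$E(\delta/u^\dagger Su)^{n/2}=1 .$$
Values of $u^\dagger Su$ above $e^{2/n}\delta$ contribute at most $1/e$ to this mean. The other values are covered by at most $J$ intervals $(e^{-1/n}\ell,\ell]$ with $\ell\in\Lambda$ and $\ell\le e^{3/n}\delta\le1-\varepsilon/2$. One of these intervals contributes at least $1/(2J)$, and for its endpoint $\ell$,
$$P(u^\dagger Su\le\ell)\ge(\ell/\delta)^{n/2}/(4J).$$
This proves (8), because $b\ge n^2/2$ and
$$g(\ell)-(1-\delta)\log(\delta/\ell)=g(\delta)+\delta g(\ell/\delta)\ge0 .$$

*Iteration.* Let $B_1,B_2,\dots$ be independent steps, and put $S_0=S$ and $S_i=B_iS_{i-1}B_i$. The value $D=D(S_i)$ does not depend on $i$. Let $g_0=g(1-\varepsilon/2)$ and $\varepsilon'=\varepsilon-2n^{-1}\log n>0$. We show by induction on $m$ that if $\tau(S)\le\min(1,\varepsilon e^{mg_0/n})$, then
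$$P\{x(S_i)\le\varepsilon\text{ for some }i\le m\}\ge n^{-4m}\Big\{\frac{\varepsilon'}{\max(x(S),\varepsilon')}\Big\}^b.\tag{9}$$

If $x(S)\le\varepsilon$, the left side is one; this includes the case $m=0$. Otherwise write $\tau=\tau(S)$ and $x=x(S)$. Then $\delta=D/\tau\le1-\varepsilon$, and (8) applied to $S/\tau$ provides a value $\ell$. Put $\tau^*=\tau e^{-g(\ell)/n}$ and $x^*=\tau^*-D$. Since $g(\ell)\le2\log n$, we have $x^*\ge\varepsilon'$. Moreover,
$$\frac{g(\ell)}{n(1-\delta)}=\int_{\tau^*}^\tau\frac{dt}{t(1-D/\tau)}\le\int_{\tau^*}^\tau\frac{dt}{t-D}=\log\frac x{x^*}.$$

The first step uses this $\ell$ with probability $1/J\ge n^{-2}$. By (7) and (8), we thus have $\tau(S_1)\le\tau^*$ with probability at least $n^{-4}(x^*/x)^b$. On that event the induction hypothesis applies to $S_1$, because $g(\ell)\ge g_0$. It gives conditional probability at least $n^{-4(m-1)}(\varepsilon'/x^*)^b$. Multiplying the two bounds proves (9).

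Finally take $m=\lceil ng_0^{-1}\log(1/\varepsilon)\rceil=O(n)$. Choose $i$ uniformly from $\{0,\dots,m\}$, independently of the steps, and put $A=(B_i\cdots B_1)^\dagger(B_i\cdots B_1)$. Each step has least singular value at least $\ell_0^{1/(2n)}$, so $A\ge\ell_0^{m/n}I\ge n^{-K}I$.

The assertion is trivial for $S=0$, and otherwise we may assume $\tau(S)=1$. Since $\operatorname{tr}AS-\phi(S)=nx(S_i)$, inequality (9) gives the assertion with
$$q_n=\frac{n^{-4m}(\varepsilon')^b}{m+1}=\varepsilon^{(1+o(1))n^2/2}.\qquad\square$$
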